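# Optimal switching controls in first-order Sobolev spaces: the cost of regularization and lamellar patterns

Claude

*Autonomous unpublished manuscript*

In this paper, two copies of the equation $-\Delta y+\mathbf a y=u$ on an $H^2$-regular domain of dimension $d\le3$ are steered by controls which satisfy the switching constraint $u_1u_2=0$. Optimal controls exist once the cost $\frac\alpha2\|u\|^2$ is supplemented by $\frac\varepsilon2\|\nabla u\|^2$. For piecewise $H^2$ targets, this term raises the optimal value by an amount of exact order $\varepsilon^{2/5}$ if and only if the problem without it has no solution. More is shown when the convex relaxation mixes the controls only in equal parts, as it does for identical targets and, if $\mathbf a=0$, for piecewise affine ones. Then the leading constant is computed, and, as $\varepsilon\to0$, global minimizers locally form flat layers of width $(120\sqrt{\alpha\varepsilon})^{1/5}$ on the mixing set.

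The underlying estimate also yields a universal optimality theorem. Among periodic two-phase patterns in dimension $d\le3$ with equal volume fractions and given interface density, equidistant lamellae are the only minimizers of every interaction energy whose symbol is a nonconstant completely monotone function of $|\xi|^2$. This covers the sharp-interface Ohta–Kawasaki energy at symmetric composition.

**Keywords:** Lamellar patterns, Ohta–Kawasaki energy, Optimal control, Regularization, Switching constraints

**MSC:** 35B36, 49J45, 49K20, 49Q20

## 1 Introduction

A switching constraint forbids two controls to be active at the same point. Rapid oscillations destroy this property under weak limits, so optimal controls may fail to exist in $L^2(\Omega)$. This is the reason given in Deng et al. [2018] for working in $H^1(\Omega)$. That paper studies box constraints and, in its Section 6.4, compares separate weights for the control and its gradient numerically. Existence results and optimality conditions for $H^1$-controls with switching or complementarity requirements can be found in Clason et al. [2017, 2020]. A convex substitute for the switching constraint is analyzed in Clason et al. [2016].

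These results do not say how much the gradient term costs, or which controls it selects, when it is really needed for existence. Both questions are addressed here for an elliptic model problem in dimension $d\le3$. Let $\alpha$ and $\varepsilon$ be the weights of the control and its gradient, let $j_\varepsilon$ be the optimal value, and let $\bar u$ solve the convex relaxation. Suppose that the targets are identical or piecewise $H^2$, and that $|\bar u_1|=|\bar u_2|$ wherever both are nonzero. Theorem 6.1 shows
$$j_\varepsilon=j_0+\frac{w^4}{24}\int_\Omega|\bar u_1\bar u_2|\,\mathrm dx+o(w^4),\qquad w:=(120\sqrt{\alpha\varepsilon})^{1/5}.\tag{1}$$
It also shows that, near most points where $\bar u_1\bar u_2\ne0$, optimal controls alternate in asymptotically flat layers of width $w$. Without the condition on $\bar u$, explicit upper and lower bounds of the same order are obtained.

The main difficulty is a competition between interface area and a long-range interaction, as in the copolymer model of Ohta and Kawasaki [1986]. In one dimension, periodicity of minimizers and the associated two-scale limits go back to Müller [1993] and Alberti and Müller [2001]. In higher dimensions, uniform distribution of the energy is proved in Alberti et al. [2009], and optimality of lamellae in thin domains in Morini and Sternberg [2014]. Striped ground states are known for rapidly decaying interactions close to a critical parameter, see Giuliani and Seiringer [2016], Daneri and Runa [2019, 2024]. To the best of the author's knowledge, optimality of lamellae in large two- or three-dimensional systems has not been established for the Coulomb interaction, nor for the biharmonic one which arises from $L^2$-tracking. For equal volume fractions, Theorem 4.4 settles both cases.

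The proof combines Kirchhoff's formula for the wave equation with the classical fact that the perimeter bounds the slope of the autocorrelation function. For this fact, see Galerne [2011], and for its use in nonlocal isoperimetric problems, see Knüpfer and Shi [2023]. The passage to energies follows the linear programming approach to universal optimality of Cohn and Kumar [2007]. The auxiliary functions are one-dimensional minorants of Beurling–Selberg type, cf. Carneiro et al. [2013]. Diffuse interfaces are estimated from below as in Modica [1987].

Section 2 introduces the model and its relaxation, and Section 3 fixes the notation. Lamellar patterns are studied in Section 4. In Section 5, the optimal value is estimated from both sides. Section 6 contains the resulting description of optimal controls and comments on its scope.

## 2 Problem statement and motivation

For a domain $\Omega\subset\mathbb R^d$ with boundary $\Gamma$, the following problem in $y=(y_1,y_2)$ and $u=(u_1,u_2)$ is studied:
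$$\begin{aligned}\tfrac12\|y-\mathbf y_{\mathrm d}\|^2+\tfrac\alpha2\|u\|^2+\tfrac\varepsilon2\|\nabla u\|^2&\to\min_{y,u}\\-\Delta y_i+\mathbf a y_i&=u_i&&\text{on }\Omega,\ i=1,2\\ \vec{\mathbf n}\cdot\nabla y_i+\mathbf d y_i&=0&&\text{on }\Gamma,\ i=1,2\\u_1u_2&=0&&\text{a.e. on }\Omega.\end{aligned}\tag{SC$_\varepsilon$}$$
Here, $\|\cdot\|$ is the $L^2$-norm. Controls are taken from $H^1(\Omega;\mathbb R^2)$ if $\varepsilon>0$ and from $L^2(\Omega;\mathbb R^2)$ if $\varepsilon=0$. The reduced objective is denoted by $J_\varepsilon$, and its infimum over the feasible set by $j_\varepsilon$. Two states are used because, for a single state driven by $u_1+u_2$, one control could be dropped at no cost.

**Assumption 2.1.** *Let $d\le3$, and let $\Omega$ be a bounded Lipschitz domain. The constants $\alpha>0$ and $\mathbf a,\mathbf d\ge0$ with $\mathbf a+\mathbf d>0$, as well as $\mathbf y_{\mathrm d}\in L^2(\Omega;\mathbb R^2)$, are fixed. The solution operator $\mathrm S$ of the state equation maps $L^2(\Omega)$ continuously into $H^2(\Omega)$.*

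This assumption stands throughout. Its last part holds if $\Omega$ is convex or of class $C^{1,1}$, see [Grisvard, 1985, Chapters 2 and 3]. The operator $\mathrm S$ is injective and self-adjoint. Since $H^2(\Omega)\hookrightarrow C(\overline\Omega)$, duality gives $\|\mathrm Sf\|\le C\|f\|_{L^1(\Omega)}$.

The upper estimate of $j_\varepsilon$ will need a further condition.

**Assumption 2.2.** *One of the following holds.*

1. *The two components of $\mathbf y_{\mathrm d}$ coincide. In this case, set $\Sigma:=\Gamma$.*
2. *There are finitely many disjoint Lipschitz domains $\Omega_j\subset\Omega$ whose closures cover $\Omega$ and on which $\mathbf y_{\mathrm d}$ is of class $H^2$. In this case, set $\Sigma:=\bigcup_j\partial\Omega_j$.*

The convex relaxation of (SC$_0$) is the unconstrained minimization of
$$\bar J(u):=\tfrac12\|\mathrm Su-\mathbf y_{\mathrm d}\|^2+\tfrac\alpha2\big\||u_1|+|u_2|\big\|^2,$$
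cf. Clason et al. [2016]. This functional is continuous, coercive, and strictly convex. Let $\bar u$ be its minimizer, and define
$$q:=\tfrac1\alpha\mathrm S(\mathbf y_{\mathrm d}-\mathrm S\bar u),\qquad\rho:=\max\{|q_1|;|q_2|\},\qquad h:=\tfrac12(q_1^2-q_2^2).$$
The function $q$ is extended to a compactly supported element of $H^2(\mathbb R^d;\mathbb R^2)$, which extends $\rho$ and $h$ as well. On $\Omega$, set $m:=(|\bar u_1|-|\bar u_2|)/\rho$ where $\rho>0$ and $m:=1$ elsewhere. Finally, let
$$\Omega_{\rm mix}:=\{\bar u_1\bar u_2\ne0\},\qquad G_\varepsilon(u):=J_\varepsilon(u)-\bar J(\bar u).$$

**Proposition 2.3.** *For $\varepsilon>0$, (SC$_\varepsilon$) has a global minimizer. Almost everywhere on $\Omega$, one has $|m|\le1$ and*
$$\bar u=\big(\tfrac{1+m}2q_1,\tfrac{1-m}2q_2\big),\qquad hm=|h|,\qquad\rho^2(1-m^2)=4|\bar u_1\bar u_2|.\tag{2}$$
*Every feasible control satisfies*
$$G_\varepsilon(u)=\tfrac12\|\mathrm S(u-\bar u)\|^2+\tfrac\alpha2\int_\Omega\Pi(u)\,\mathrm dx+\tfrac\varepsilon2\|\nabla u\|^2,\tag{3}$$
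*where $\Pi(u):=|u|^2-2q\cdot u+\rho^2\ge(|u|-\rho)^2$.*

*Proof.* Existence follows from the direct method, since the compact embedding $H^1(\Omega)\hookrightarrow L^2(\Omega)$ preserves the constraint.

Optimality of $\bar u$ means that $q(x)$ is a subgradient of $s\mapsto\frac12(|s_1|+|s_2|)^2$ at $\bar u(x)$. Equivalently, $|\bar u_1|+|\bar u_2|=\rho$ and $q\cdot\bar u=\rho^2$. Thus, $\bar u_i\ne0$ implies $q_i=\rho\operatorname{sgn}\bar u_i$, which gives (2). Expanding the tracking term at $\bar u$ yields (3). Finally, $u_1u_2=0$ implies $q\cdot u\le\rho|u|$. □

In particular, $|q_1|=|q_2|=\rho>0$ on $\Omega_{\rm mix}$, after removal of a null set. The problem is called *balanced* if $m=0$ a.e. on $\Omega_{\rm mix}$. Set $\vartheta(x):=\operatorname{dist}(x,\Sigma)$.

**Lemma 2.4.** *Under Assumption 2.2, $h\in W^{4,1}_{\rm loc}(\Omega\setminus\Sigma)$ and $\vartheta^2D^4h\in L^1(\Omega)$. In case 1, the problem is balanced. In case 2, it is balanced if $(-\Delta+\mathbf a)\mathbf y_{\mathrm d}=0$ on each $\Omega_j$.*

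*Proof.* In case 1, symmetry and uniqueness give $\bar u_1=\bar u_2$ and $h=0$ on $\Omega$.

In case 2, both $q$ and $\Delta q$ are of class $H^2$ on $\Omega_j$. Interior estimates for $D^2q$, summed over a Whitney decomposition, show that $\vartheta D^3q$ and $\vartheta^2D^4q$ are square integrable on $\Omega_j$. The product rule gives the claim on $h$.

Under the additional condition, $\alpha(-\Delta+\mathbf a)^2q=-\bar u$ on $\Omega_j$. All derivatives of $q_1\mp q_2$ up to order four vanish a.e. on $\{q_1=\pm q_2\}$. Hence, $\bar u_1=\pm\bar u_2$ a.e. on that set. These two sets cover $\Omega_{\rm mix}$. □

For $\mathbf a=0$, all piecewise affine targets therefore lead to balanced problems, whether or not they are continuous.

**Example 2.5.** *Let $\mathbf a=1$, $\mathbf d=0$, and $\mathbf y_{\mathrm d}\equiv(1,1)$. Then $\bar u_1=\bar u_2\equiv(1+2\alpha)^{-1}$. The problem is balanced, and $\Omega_{\rm mix}=\Omega$.*

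## 3 Notation

The symbols $s^\pm:=\max\{0;\pm s\}$ are used, and $B_R$ is the open ball of radius $R$ about the origin. Positive constants $c,C$ may change from line to line.

Let $X$ be $\mathbb R^d$ or a flat torus of dimension $d$. Functions on a torus are identified with periodic functions on $\mathbb R^d$, and integrals over a torus are divided by its volume. For $V\in BV(X)$ with $DV=n|DV|$ and continuous $\phi\ge0$, the standard translation estimate reads
$$\int\phi(x)|V(x+z)-V(x)|\,\mathrm dx\le\int_0^1\!\!\int\phi(x-tz)\,|z\cdot n(x)|\,\mathrm d|DV|(x)\,\mathrm dt.\tag{4}$$
For this and other facts on $BV$, see Ambrosio et al. [2000].

A *pattern* is a measurable function with values $\pm1$. The lamellar patterns of width $w$ are
$$\mathcal L_w:=\{x\mapsto\operatorname{sgn}\sin(\pi(x\cdot n-t)/w)\mid|n|=1,\ t\in\mathbb R\}.$$

For $V\in L^2(X)$, let $\nu_V$ be the image of the Plancherel measure $|\widehat V(\xi)|^2$ under $\xi\mapsto k=|\xi|$. Its mass is $\|V\|^2$. Define
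$$W_V(t):=\int\cos(tk)\,\mathrm d\nu_V(k)=\big\langle V,\cos(t\sqrt{-\Delta})V\big\rangle.$$

Let $\mu$ be the image of the uniform probability measure on the unit sphere of $\mathbb R^3$ under the projection onto the first $d$ coordinates. By Archimedes' theorem, $e\mapsto\xi\cdot e$ is uniformly distributed on $[-|\xi|,|\xi|]$ under $\mu$. Therefore, $\int|\xi\cdot e|\,\mathrm d\mu(e)=|\xi|/2$, and the averaging operator
$$\mathrm A_tV(x):=\int V(x+te)\,\mathrm d\mu(e)$$
has the symbol $\sin(t|\xi|)/(t|\xi|)$. Furthermore, set
$$Z_w[V](x):=\frac9{w^2}\int_0^{w/3}\!\!\int_0^{w/3}\!\!\int\big(V(x)-V(x-se)\big)\big(V(x)-V(x+s'e)\big)\,\mathrm d\mu(e)\,\mathrm ds\,\mathrm ds'.$$
For a pattern, the integrand equals $4$ if both outer values differ from the middle one, and it vanishes otherwise.

A smooth function $f$ on $(0,\infty)$ is *completely monotone* if $(-1)^nf^{(n)}\ge0$ for all $n\ge0$. By Bernstein's theorem, this holds if and only if $f$ is the Laplace transform of a nonnegative measure on $[0,\infty)$, which is then unique. The class is closed under products, nonnegative mixtures, and finite pointwise limits, see [Schilling et al., 2012, Chapter 1].

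## 4 Optimality of lamellar patterns

In this section, $w>0$ is arbitrary. The restriction $d\le3$ enters through the measure $\mu$.

### 4.1 On the correlation function

The first lemma contains the key estimate. For a lamellar pattern of width $w$ and $\phi\equiv1$, it is an equality on the whole interval $[0,w]$.

**Lemma 4.1.** *Let $V\in BV(X)$ satisfy $|V|\le\phi$, where $\phi$ is bounded and continuous. Set*
$$\Lambda:=\frac12\int\max_{|z|\le w}\phi(x+z)\,\mathrm d|DV|(x).$$
*Then*
$$W_V(t)\ge\|V\|^2-2\Lambda t\qquad\text{for }0\le t\le w.$$
*For $2w/3\le t\le w$, the term $\int Z_w[V]\,\mathrm dx$ may be added to the right-hand side.*

*Proof.* Set $H(t):=\langle V,\mathrm A_tV\rangle$. By (4) and $\int|e\cdot n|\,\mathrm d\mu(e)=\frac12$, the function $H$ is Lipschitz continuous on $[0,w]$ with constant $\Lambda$. Hence,
$$g(t):=H(t)-H(0)+\Lambda t$$
is nonnegative and nondecreasing. Differentiating $tH(t)=\int k^{-1}\sin(tk)\,\mathrm d\nu_V(k)$ gives, for $t>0$,
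$$W_V(t)=H(t)+tH'(t)\ge\|V\|^2-2\Lambda t+g(t).$$
If $s,s'\le w/3$ and $t\ge2w/3$, then
$$g(t)\ge g(s+s')\ge H(0)-H(s)-H(s')+H(s+s').$$
The average of the last expression over $s$ and $s'$ equals $\int Z_w[V]\,\mathrm dx$. □

The next lemma will identify the cases of equality.

**Lemma 4.2.** *If a pattern $\sigma$ on $\mathbb R^d$ satisfies $Z_w[\sigma]=0$ and $\mathrm A_w\sigma=0$ a.e., then $\sigma\in\mathcal L_w$ up to a null set.*

*Proof.* Let $B$ be an open ball of diameter $w/3$, and write $x_\theta:=(1-\theta)x_0+\theta x_1$. The measure $\mu$ is invariant under orthogonal maps, and its support contains the unit sphere. A change of variables in $Z_w[\sigma]=0$ thus yields a set $I\subset(0,1)$ of full measure such that, for $\theta\in I$,
$$\sigma(x_0)=\sigma(x_1)\ \Longrightarrow\ \sigma(x_\theta)=\sigma(x_0)\qquad\text{for a.e. }(x_0,x_1)\in B\times B.$$

Let $E_\pm$ consist of the points of $B$ at which $\{\sigma=\pm1\}$ has density one. Fix $x_0,x_1\in E_+$ and $\theta\in I$. Choose $x_0'$ and $x_1'$ independently and uniformly in $x_0+B_r$ and $x_1+B_r$. The probability of $\sigma(x'_\theta)=-1$ tends to zero with $r$, while the probability density of $x_\theta'$ is at least $cr^{-d}$ on $x_\theta+B_{cr}$. Hence, $x_\theta\in E_+$. Every number in $(0,1)$ is a product of two elements of $I$, so $E_+$ is convex. The same holds for $E_-$.

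The two sets are disjoint and fill $B$ up to a null set. By separation, $\operatorname{supp}D\sigma\cap B$ is empty or the intersection of $B$ with a hyperplane. Continuation through overlapping balls shows that $\operatorname{supp}D\sigma$ is a locally finite union of disjoint, and thus parallel, hyperplanes. Consequently, $\sigma(x)=g(x\cdot n)$ for a step function $g$ and a unit vector $n$.

Consecutive jumps of $g$ are at least $2w/3$ apart, since otherwise $Z_w[\sigma]>0$ near the middle of the enclosed layer. The equation $\mathrm A_w\sigma=0$ says that $\int_{t-w}^{t+w}g=0$ for all $t$. Thus, $g$ has period $2w$ and mean zero. The number of jumps per period is positive, even, and at most three. It equals two, and the two layers have the same width. □

### 4.2 Sharp energy estimates

For $k\ge0$ and $z>0$, direct integration shows
$$\frac1{k^2+z}=\int_0^wM_z(t)\cos(kt)\,\mathrm dt+\frac{\cos^2(wk/2)}{(k^2+z)\cosh^2(w\sqrt z/2)},\tag{5}$$
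where
$$M_z(t):=\frac{\sinh((w-t)\sqrt z)}{2\sqrt z\cosh^2(w\sqrt z/2)}=\frac{\sinh((w-t)\sqrt z)}{\sinh(w\sqrt z)}\cdot\frac{\tanh(w\sqrt z/2)}{\sqrt z}.$$
The following consequence is tailored to $L^2$-tracking.

**Lemma 4.3.** *The function $M(t):=\frac18w^2(w-t)-\frac1{12}(w-t)^3$ is positive on $[0,w)$ and satisfies*
$$\int_0^wM(t)\,\mathrm dt=\frac{w^4}{24},\qquad\int_0^wtM(t)\,\mathrm dt=\frac{w^5}{60}.$$
*For $\Phi\in H^2(\mathbb R^d)$ and $F:=-\Delta\Phi$, one has*
$$\|\Phi\|^2\ge\int_0^wM(t)W_F(t)\,\mathrm dt+\frac{w^4}{16}\|\mathrm A_wF\|^2.$$

*Proof.* The statements on $M$ are elementary. For $k>0$, differentiation of (5) at $z=0$ gives
$$\frac1{k^4}=\int_0^wM(t)\cos(kt)\,\mathrm dt+\cos^2(wk/2)\Big(\frac1{k^4}+\frac{w^2}{4k^2}\Big).$$
The last term is at least
$$\frac{w^2}{4k^2}\cos^2(wk/2)\sin^2(wk/2)=\frac{w^4}{16}\Big(\frac{\sin(wk)}{wk}\Big)^2.$$
It remains to integrate with respect to $\nu_F$. □

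For periodic patterns, a whole class of energies can be treated at once.

**Theorem 4.4.** *Let $X$ be a flat torus of dimension $d\le3$, and let $\sigma\in BV(X)$ be a pattern with mean zero. Let $P:=\frac12\int\mathrm d|D\sigma|$ be its interface area per unit volume. Then every nonconstant completely monotone function $f$ satisfies*
$$\langle\sigma,f(-\Delta)\sigma\rangle\ge\sum_{n\ge1\text{ odd}}\frac8{\pi^2n^2}f(\pi^2n^2P^2).$$
*Equality holds if and only if $\sigma\in\mathcal L_{1/P}$.*

*Proof.* Set $w:=1/P$. Let $\nu_*$ have mass $8/(\pi n)^2$ at $n\pi/w$ for each odd $n\ge1$. This is the spectral measure of the patterns in $\mathcal L_w$, so these yield equality. Its cosine transform equals $1-2t/w$ on $[0,w]$, and $\cos(wk/2)$ vanishes on its support.

Now assume $\sigma\notin\mathcal L_w$. By Bernstein's theorem, it suffices to show
$$E(\tau):=\int e^{-\tau k^2}\,\mathrm d(\nu_\sigma-\nu_*)(k)>0\qquad\text{for all }\tau>0.$$
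Define $g(\tau):=\int e^{-\tau k^2}\cos^2(wk/2)\,\mathrm d\nu_\sigma(k)$. This function is positive. Otherwise, $\nu_\sigma$ would be concentrated on the odd multiples of $\pi/w$, which gives $\mathrm A_w\sigma=0$ and $W_\sigma(w)=-1$. Lemma 4.1 with $\phi\equiv1$ and $t=w$ would then force $Z_w[\sigma]=0$, contradicting Lemma 4.2.

Integration of (5) yields
$$\int_0^\infty e^{-z\tau}E(\tau)\,\mathrm d\tau=\int_0^wM_z(t)\Big(W_\sigma(t)-1+\frac{2t}w\Big)\mathrm dt+\frac{\int_0^\infty e^{-z\tau}g(\tau)\,\mathrm d\tau}{\cosh^2(w\sqrt z/2)}.\tag{6}$$
With $k_n:=n\pi/w$ and $0\le s\le w$, one has the classical expansions
$$\frac1{\cosh(w\sqrt z/2)}=\prod_{n\text{ odd}}\frac{k_n^2}{k_n^2+z},\qquad\frac{\tanh(w\sqrt z/2)}{\sqrt z}=\frac4w\sum_{n\text{ odd}}\frac1{k_n^2+z},$$
$$\frac{\sinh(s\sqrt z)}{\sinh(w\sqrt z)}=\frac sw\prod_{n\ge1}\Big(\frac{s^2}{w^2}+\Big(1-\frac{s^2}{w^2}\Big)\frac{k_n^2}{k_n^2+z}\Big).$$
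All three functions are therefore completely monotone in $z$. By Lemma 4.1, so is the first term on the right of (6).

Moreover, $\cosh^{-2}(w\sqrt z/2)$ is the Laplace transform of a probability measure $\kappa$. Since this transform is at least $e^{-w\sqrt z}$, one has $\kappa([0,\tau])>0$ for every $\tau>0$. Uniqueness of Laplace transforms and monotonicity of $g$ give
$$E(\tau)\ge(g*\kappa)(\tau)\ge g(\tau)\,\kappa([0,\tau])\qquad\text{for a.e. }\tau>0.$$
The right-hand side is locally bounded away from zero, and $E$ is continuous. This proves the claim. □

The choice $f(z)=1/z$ corresponds to the sharp-interface Ohta–Kawasaki energy.

**Corollary 4.5.** *In the setting of Theorem 4.4, let $-\Delta\psi=\sigma$ on $X$. Then, for every $\gamma>0$,*
$$\gamma P+\|\nabla\psi\|^2\ge(3\gamma/4)^{2/3},$$
*with equality if and only if $\sigma$ is lamellar of width $(6\gamma)^{1/3}$. On every torus which carries such patterns, they are the only global minimizers with mean zero.*

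*Proof.* Theorem 4.4 gives $\|\nabla\psi\|^2\ge1/(12P^2)$. The function $P\mapsto\gamma P+1/(12P^2)$ has the unique minimizer $(6\gamma)^{-1/3}$. □

## 5 Estimates for the optimal value

From now on, $w=(120\sqrt{\alpha\varepsilon})^{1/5}$. Landau symbols refer to $\varepsilon\to0$, and the dependence of functions on $\varepsilon$ is usually suppressed.

### 5.1 The lower estimate

The open set $\Omega':=\{x\in\Omega\mid q_1(x)q_2(x)\ne0\}$ contains $\Omega_{\rm mix}$. On $\Omega'$, the signs $s_i:=\operatorname{sgn}q_i$ are locally constant.

**Proposition 5.1.** *Let $u=u_\varepsilon$ be feasible with $G_\varepsilon(u)=O(w^4)$. Then $u\rightharpoonup\bar u$ in $L^2$, and there are patterns $\sigma=\sigma_\varepsilon$ on $\mathbb R^d$ with*
$$\|s_1u_1-s_2u_2-\rho\sigma\|_{L^2(\Omega')}\to0,\qquad\mathcal P:=\frac12\int_{\Omega'}\rho^2\,\mathrm d|D\sigma|=O(1/w).\tag{7}$$
*For an absolute constant $c>0$ and every fixed $\zeta\in C_c^\infty(\Omega';[0,1])$, they satisfy*
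$$\frac{G_\varepsilon(u)}{w^4}\ge\frac1{24}\int\zeta^2|\bar u_1\bar u_2|\,\mathrm dx+c\int\zeta^2\rho^2\big(Z_w[\sigma]+|\mathrm A_w\sigma-m|^2\big)\mathrm dx-o(1).\tag{8}$$

*Proof.* By (3), $\||u|-\rho\|$ and $\|\mathrm S(u-\bar u)\|$ are $O(w^2)$. Hence, $u$ is bounded in $L^2$, and injectivity of $\mathrm S$ gives $u\rightharpoonup\bar u$. In addition, $\mathrm S(u-\bar u)\to0$ in $H^1$.

On $\Omega'$, define
$$v:=s_1u_1-s_2u_2,\qquad\omega:=v/\rho,\qquad\psi:=s_1\mathrm S(u_1-\bar u_1)-s_2\mathrm S(u_2-\bar u_2).$$
The switching constraint yields $|v|=|u|$ and $|\nabla v|=|\nabla u|$ a.e. Furthermore, $(-\Delta+\mathbf a)\psi=v-\rho m$ and $\psi^2\le2|\mathrm S(u-\bar u)|^2$.

First, a sharp interface is selected. Young's inequality shows
$$\tfrac\alpha2(|v|-\rho)^2+\tfrac\varepsilon2|\nabla v|^2\ge\sqrt{\alpha\varepsilon}\,\big(\rho^2(1-|\omega|)^+|\nabla\omega|-\rho|\nabla\rho|\big).$$
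For a level $\tau$, set $\sigma:=-1$ on $\{\omega\le\tau\}$ and $\sigma:=1$ elsewhere. By the coarea formula, $\tau$ can be chosen with $|\tau|\le1-w$ and
$$(1-w^2)\mathcal P\le\int_{\Omega'}\rho^2(1-|\omega|)^+|\nabla\omega|\,\mathrm dx.$$
Also, $|\omega-\sigma|\le\frac2w\big||\omega|-1\big|$. Since $\sqrt{\alpha\varepsilon}=w^5/120$, this proves (7) as well as
$$\frac{G_\varepsilon(u)}{w^4}\ge\frac{\|\zeta\psi\|^2}{4w^4}+\frac{w\mathcal P}{120}-o(1).\tag{9}$$

Next, set $\phi:=\zeta\rho$, $V:=\phi\sigma$, and $F:=-\Delta(\zeta\psi)$ on $\mathbb R^d$. The equation for $\psi$ shows that $F\rightharpoonup0$ and $\|V-F-\phi m\|\to0$. The operators $\cos(t\sqrt{-\Delta})$ are self-adjoint contractions which tend strongly to the identity as $t\to0$. Consequently,
$$W_F(t)=W_V(t)-\|\phi m\|^2+o(1)\qquad\text{uniformly for }t\in[0,w].$$

One has $|DV|\le\phi|D\sigma|+|\nabla\phi|\,\mathrm dx$, and $\rho$ is continuous and positive on $\operatorname{supp}\zeta$. Thus, the constant from Lemma 4.1 satisfies $\Lambda\le\mathcal P+o(1/w)$. Lemmas 4.1 and 4.3 now give
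$$\frac{\|\zeta\psi\|^2}{w^4}\ge\frac1{24}\int\phi^2(1-m^2)\,\mathrm dx-\frac{w\mathcal P}{30}+c_0\int Z_w[V]\,\mathrm dx+\frac1{16}\|\mathrm A_wF\|^2-o(1),$$
where $c_0:=w^{-4}\int_{2w/3}^wM>0$ does not depend on $w$. By uniform continuity of $\phi$ and $\mathrm A_w(\phi m)\to\phi m$,
$$\int Z_w[V]\,\mathrm dx=\int\phi^2Z_w[\sigma]\,\mathrm dx+o(1),\qquad\|\mathrm A_wF-\phi(\mathrm A_w\sigma-m)\|\to0.$$
After insertion into (9), the terms containing $\mathcal P$ cancel. Together with (2), this yields (8). □

### 5.2 The upper estimate

Nearly optimal controls are obtained by replacing $m$ with a pattern and smoothing its jumps. Three lemmas prepare the construction.

**Lemma 5.2.** *Let $Q$ be a cube of side $\ell$, let $A\subset Q$ be measurable, and let $\tau\colon A\to[-1,1]$ be measurable. There is a pattern $\sigma$ on $Q$ with $|D\sigma|(Q)\le C\ell^{d-1}$ and $\int_A(\sigma-\tau)p\,\mathrm dx=0$ for all polynomials $p$ of degree at most three.*

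*Proof.* The vectors of moments up to order four of all measurable functions $A\to[-1,1]$ form a compact convex set. Starting at the vector of $\tau$, increase one fourth-order coordinate until the boundary of this set is reached. At that point, a supporting hyperplane provides a polynomial $p_0\ne0$ of degree at most four such that the associated function $\sigma$ maximizes $\int_A\sigma p_0$. Hence, $\sigma=\operatorname{sgn}p_0$ a.e. on $A$, and this formula is used on all of $Q$. On almost every line parallel to an axis, there are at most four jumps. □

This operation is referred to as *rounding* $\tau$ on $A$. For $s\in[-1,1]$, define
$$\beta(s):=\big((1-s^2)^2(1-s^2/3)\big)^{1/5}.$$

**Lemma 5.3.** *Let $\eta\in(0,1)$ and $|s|\le1-\eta$, and let $R$ be sufficiently large depending on $\eta$. There is $b\in W^{2,\infty}(\mathbb R)$, supported in $[1,R]$, such that $s-b''$ is a pattern on $(1,R)$ with at most $R\beta(s)+C_\eta$ jumps, and*
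$$|b|\le C_\eta,\qquad\Big|\int b\,\Big|\le C_\eta,\qquad\int b^2\le\frac{R\beta(s)}{120}+C_\eta.$$

*Proof.* Set $\theta:=(1+s)/2$ and $T:=2/\beta(s)$. Consider the $T$-periodic pattern which equals $1$ on one interval of length $\theta T$ per period. Write it as $s-b''$ with $b$ periodic and of mean zero. By Parseval's identity, the mean of $b^2$ is
$$\frac{T^4}{2\pi^6}\sum_{n\ge1}\frac{\sin^2(\pi n\theta)}{n^6}=\frac{T^4}{180}\,\theta^2(1-\theta)^2\big(1+2\theta(1-\theta)\big)=\frac{\beta(s)}{120}.$$

It remains to modify $b$ within distance $C_\eta$ of the endpoints. The accelerations $s-1\le-\eta$ and $s+1\ge\eta$ steer $(b,b')$ to zero, forward or backward, with one switch and in time at most $C_\eta$. Any remaining interval is filled with the values $1,-1,1$ in the proportions $\theta/2,1-\theta,\theta/2$. There, $b''$ has vanishing moments of orders zero and one, so $(b,b')$ returns to zero. □

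**Lemma 5.4.** *Let $\sigma=\sigma_\varepsilon$ be patterns on $\mathbb R^d$ with $|D\sigma|(\mathbb R^d)=O(1/w)$. Then there are feasible controls $u$ with*
$$\begin{aligned}G_\varepsilon(u)\le{}&\frac18\sum_{i=1}^2\big(\|\mathrm S(q_i(\sigma-m))\|+O(w^4)\big)^2+\frac{w^5}{240}\int\rho^2\,\mathrm d|D\sigma|\\&+\alpha\int_\Omega h(m-\sigma)\,\mathrm dx+o(w^4).\end{aligned}$$

*Proof.* Set $\delta:=\sqrt{\varepsilon/\alpha}=w^5/(120\alpha)$. Let $K_\delta$ be the kernel of $(1-\delta^2\Delta)^{-1}$. It is a radial probability density with one-dimensional marginals $e^{-|t|/\delta}/(2\delta)$. In particular, $\int K_\delta(z)|z\cdot n|\,\mathrm dz=\delta$ for $|n|=1$. Define
$$\omega:=K_\delta*\sigma,\qquad u:=(q_1\omega^+,q_2\omega^-).$$
Then $|\omega|\le1$ and $|\nabla\omega|\le C/\delta$, so $u$ is feasible. By (4), $\|\omega-\sigma\|_{L^1}=O(w^4)$. Together with (2) and $\|\mathrm Sf\|\le C\|f\|_{L^1}$, this bounds the first term of (3) as claimed.

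A pointwise calculation shows
$$\begin{aligned}\Pi(u)&=\rho^2(1-|\omega|)^2+(2|\omega|-\omega^2)(|h|-h\operatorname{sgn}\omega)\\&\le\rho^2(\sigma-\omega)^2+2h(m-\omega).\end{aligned}$$
Since $h\mathbf 1_\Omega\in BV(\mathbb R^d)$, moving the convolution to this function gives $\int_\Omega h(\sigma-\omega)\,\mathrm dx=O(\delta)$.

Testing $\sigma-\omega=-\delta^2\Delta\omega$ with $\rho^2\omega$ yields
$$\int\rho^2\big((\sigma-\omega)^2+\delta^2|\nabla\omega|^2\big)\mathrm dx=\int\rho^2\sigma(\sigma-\omega)\,\mathrm dx+O(\delta).$$
Here, $\sigma(x)(\sigma-\omega)(x)=\int K_\delta(z)|\sigma(x+z)-\sigma(x)|\,\mathrm dz$. By (4) and uniform continuity of $\rho$, the right-hand side is therefore at most $\delta\int\rho^2\,\mathrm d|D\sigma|+o(w^4)$.

Finally, $|\nabla u|\le\rho|\nabla\omega|+|\nabla q|$ gives $\delta^2\|\nabla u\|^2\le\delta^2\|\rho\nabla\omega\|^2+o(w^4)$. The claim follows from (3). □

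The construction below needs no regularity of $m$ or of the mixing set.

**Proposition 5.5.** *Under Assumption 2.2,*
$$\limsup_{\varepsilon\to0}\frac{j_\varepsilon-\bar J(\bar u)}{w^4}\le\frac{\mathcal B}{96},\qquad\text{where }\mathcal B:=\int_\Omega\rho^2\beta(m)\,\mathrm dx.$$

*Proof.* Fix an integer $L\ge2$, set $\eta:=L^{-5}$, and let $R$ be a large multiple of $L$. The symbol $\mathfrak o$ denotes any quantity whose absolute value vanishes when upper limits are taken in the order $\varepsilon\to0$, $R\to\infty$, $L\to\infty$. The mean of $m$ over a cube $Q$ is written $m_Q$. As the cubes shrink, these piecewise means converge to $m$ in $L^2$.

*Step 1: the pattern.* Consider those cubes of a grid of side $Rw$ which meet $\Omega$, and set $\sigma:=1$ outside them. Let $\vartheta_Q:=\operatorname{dist}(Q,\Sigma)$. Three types of grid cubes are distinguished.

(a) Suppose $\vartheta_Q<\eta$. The cube is subdivided dyadically, stopping as soon as a subcube $Q'$ has side
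$$\ell_{Q'}\le w\max\{\vartheta_{Q'};w^2\}^{1/2}.$$
Then $m$ is rounded on each $Q'\cap\Omega$. Since the parent of $Q'$ violates the stopping rule, $\ell_{Q'}>w^2/2$, and $\ell_{Q'}\ge cw\vartheta^{1/2}$ on $Q'$. For small $w$, all these cubes lie in $\{\vartheta<2\eta\}$.

(b) Suppose $\vartheta_Q\ge\eta$, $|m_Q|\le1-\eta$, and $\int_Q|m-m_Q|\le\eta_0|Q|$, with $\eta_0\le\eta/2$ chosen below. Write $Q=x^Q+(0,Rw)^d$, and let $N_Q$ be the slab in $Q$ where $x_1<x_1^Q+w$. With $b$ from Lemma 5.3 for $s=m_Q$, set
$$\Psi(x):=w^2b\big((x_1-x_1^Q)/w\big)\ \text{ on }Q,\qquad\sigma:=m_Q-\partial_1^2\Psi\ \text{ on }Q\setminus N_Q.$$
Let $p_Q$ be the affine function for which $r_Q:=m_Q-m+p_Q\mathbf 1_{N_Q}$ is orthogonal to all affine functions on $Q$. By scaling,
$$\|p_Q\|_{L^\infty(N_Q)}\le C_R|Q|^{-1}\int_Q|m-m_Q|\,\mathrm dx.$$
Choose $\eta_0$ with $C_R\eta_0\le\eta$. Then $|m_Q+p_Q|\le1$ on $N_Q$, and this function is rounded on each of the cubes of side $w$ which make up $N_Q$.

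(c) Each remaining cube is divided into cubes of side $Lw$, on which $m$ is rounded.

Outside the cubes of type (b), set $\Psi:=0$.

*Step 2: interfaces.* One has $|\{\vartheta<t\}|\le Ct$ for $t\le1$. Including their faces, the cubes from (a) thus contribute at most
$$Cw^{-1}\int_{\{\vartheta<2\eta\}}\vartheta^{-1/2}\,\mathrm dx\le C\eta^{1/2}/w$$
to $|D\sigma|$. Those from (c) contribute at most $C/(Lw)$, and the slabs and faces from (b) at most $C/(Rw)$. Lemma 5.3 and continuity of $\rho$ and $\beta$ give $|D\sigma|(\mathbb R^d)=O(1/w)$ and
$$\frac w2\int\rho^2\,\mathrm d|D\sigma|\le\mathcal B+\mathfrak o,\qquad\frac{\|\rho\Psi\|^2}{w^4}\le\frac{\mathcal B}{120}+\mathfrak o.\tag{10}$$

*Step 3: tracking.* Let $\|f\|\le1$ and $\varphi:=\mathrm Sf$. The products $q_i\varphi$ have extensions which are uniformly bounded in $H^2(\mathbb R^d)$.

On $\Omega$, the function $\sigma-m+\partial_1^2\Psi$ is the sum of all rounding errors and all $r_Q$. Each summand $r$ is supported in a cube of some side $\ell$ and annihilates affine functions. Every point belongs to at most two of these cubes. The Bramble–Hilbert lemma therefore gives
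$$\Big|\int_\Omega(\sigma-m+\partial_1^2\Psi)q_i\varphi\,\mathrm dx\Big|\le C\Big(\sum\ell^4\|r\|^2\Big)^{1/2}.$$

Type (a) contributes at most $C\eta w^4$ to the sum, the slabs at most $Cw^4/R$, and the functions $r_Q$ contribute $o(w^4)$. On a cube of type (c), and on each of its subcubes of side $Lw$, the means of $\sigma$ and $m$ agree. Comparing both functions with the nearer of the constants $\pm1$ shows, for any such cube $Q$,
$$\int_Q|\sigma-m|\,\mathrm dx\le2(1-|m_Q|)|Q|.\tag{11}$$
Apart from cubes of total volume $o(1)$, grid cubes of type (c) satisfy $|m_Q|>1-\eta$. They contribute at most $CL^4w^4(\eta+o(1))$. Altogether, the sum is $w^4\mathfrak o$.

It remains to estimate $\int\partial_1^2\Psi\,q_i\varphi=\int\Psi\,\partial_1^2(q_i\varphi)$. Fix $\zeta\in C_c^\infty(\Omega;[0,1])$ which equals $1$ near $\Omega\cap\{\vartheta\ge\eta\}$. Let $\mathrm T$ be the $L^2$-contraction with symbol $-\xi_1^2/|\xi|^2$. On the support of $\Psi$,
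$$\partial_1^2(q_i\varphi)=q_i\mathrm T(\zeta f)+g_f,$$
where
$$g_f:=2\partial_1q_i\,\partial_1\varphi+\varphi\,\partial_1^2q_i-q_i\mathrm T\big(\mathbf a\zeta\varphi+2\nabla\zeta\cdot\nabla\varphi+\varphi\Delta\zeta\big).$$
By Rellich's theorem, the functions $g_f$ form a relatively compact subset of $L^1(\Omega)$, which does not depend on $R$ or $\varepsilon$. Hence, they are approximated in $L^1$ by their cube means, uniformly in $f$. Since $|\Psi|\le C_\eta w^2$ and the cube means of $\Psi$ are bounded by $C_\eta w^2/R$, one obtains $\sup_f|\int\Psi g_f|=w^2\mathfrak o$. Taking the supremum over $f$ yields
$$\|\mathrm S(q_i(\sigma-m))\|\le\|\rho\Psi\|+w^2\mathfrak o.\tag{12}$$

*Step 4: the term containing $h$.* On the subcubes from (a), subtract a cubic polynomial from $h$ if $\vartheta_{Q'}\ge w^2$, and an affine one otherwise. By the stopping rule and Lemma 2.4, their total contribution to $\int_\Omega h(m-\sigma)$ is at most
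$$Cw^4\int_{\{\vartheta<2\eta\}}\big(\mathbf 1_\Omega\vartheta^2|D^4h|+|D^2h|\big)\mathrm dx=w^4\mathfrak o.$$

Now let $Q$ be a cube of type (b) or a subcube from (c), and let $\ell$ be its side. As $d\le3$, there is a cubic polynomial $p$ with
$$\|h-p\|_{L^\infty(Q)}\le C\ell^{4-d}\|D^4h\|_{L^1(Q)}.$$
In case (c), $p$ can be subtracted and (11) applies. In case (b), $\eta_0\le\eta/2$ implies that $|m|<1$, and hence $h=0$, on at least half of $Q$. The maximum of a cubic polynomial on $Q$ is bounded by a constant times its supremum on any such subset. So the displayed bound holds for $h$ itself, and $1-|m_Q|\ge\eta$. In both cases,
$$\int_Qh(m-\sigma)\,\mathrm dx\le C_{L,R}\,w^4\int_Q(1-|m_Q|)|D^4h|\,\mathrm dx.$$
The function $D^4h$ is integrable on $\Omega\cap\{\vartheta\ge\eta\}$ and vanishes a.e. on $\{h=0\}$. Thus, $(1-|m|)D^4h=0$ a.e., and dominated convergence shows that these contributions sum to $o(w^4)$.

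Lemma 5.4, (10), and (12) now provide feasible controls with
$$\frac{G_\varepsilon(u)}{w^4}\le\frac14\cdot\frac{\mathcal B}{120}+\frac{\mathcal B}{120}+\mathfrak o=\frac{\mathcal B}{96}+\mathfrak o.$$
This proves the claim. □

## 6 The effect of regularization

The two estimates are now combined. In the following theorem, controls are extended by zero outside $\Omega$.

**Theorem 6.1.** *Let Assumptions 2.1 and 2.2 hold, and let $w=(120\sqrt{\alpha\varepsilon})^{1/5}$.*

1. *One has $j_0=\bar J(\bar u)$ and*
$$\frac1{96}\int_\Omega\rho^2(1-m^2)\,\mathrm dx\le\liminf_{\varepsilon\to0}\frac{j_\varepsilon-j_0}{w^4}\le\limsup_{\varepsilon\to0}\frac{j_\varepsilon-j_0}{w^4}\le\frac1{96}\int_\Omega\rho^2\beta(m)\,\mathrm dx.$$
*Hence, $j_\varepsilon-j_0$ is of exact order $\varepsilon^{2/5}$ if (SC$_0$) has no solution, and it is $o(\varepsilon^{2/5})$ otherwise.*

2. *If the problem is balanced, then the expansion (1) holds.*

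3. *Let the problem be balanced, and let $u_\varepsilon$ be feasible with $J_\varepsilon(u_\varepsilon)=j_\varepsilon+o(w^4)$. Then $u_\varepsilon\to\bar u$ in $L^2(\Omega\setminus\Omega_{\rm mix})$, and, for every $R>0$,*
$$\int_{\Omega_{\rm mix}}\ \min_{\chi\in\mathcal L_1}\int_{B_R}\big|u_\varepsilon(x+wz)-\big(q_1(x)\chi^+(z),\,q_2(x)\chi^-(z)\big)\big|^2\,\mathrm dz\,\mathrm dx\to0.\tag{13}$$

*Proof.* Since $\bar J(\bar u)\le j_0\le j_\varepsilon$, Proposition 5.5 gives $j_0=\bar J(\bar u)$ and the upper bound. The lower bound follows from (2) and (8), applied to minimizers, by letting $\zeta\uparrow1$ on $\Omega'$.

By uniqueness of $\bar u$, (SC$_0$) is solvable if and only if $|\Omega_{\rm mix}|=0$. Both bounds vanish in that case and are positive otherwise. In the balanced case, $m\in\{-1,0,1\}$ a.e., so $\beta(m)=1-m^2$. This proves the first two assertions.

For the third one, let $\sigma$ be the patterns from Proposition 5.1. One has $u\rightharpoonup\bar u$ and $|u|\to\rho$ in $L^2$. Since $|\bar u|=\rho$ outside $\Omega_{\rm mix}$, the convergence is strong there.

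Fix a compact set $K\subset\Omega_{\rm mix}$, and define
$$\Theta:=Z_w[\sigma]+|\mathrm A_w\sigma|^2,\qquad\sigma^x(z):=\sigma(x+wz).$$
Use (1) and (8) with $\zeta=1$ on $K$, and then let $\zeta\uparrow1$. This shows $\int_K\Theta\,\mathrm dx\to0$. The function $\Theta$ is uniformly bounded, and translations of $\mathbf 1_K$ are continuous in $L^1$. Together with (7) and Fubini's theorem, this yields, for each $n\in\mathbb N$,
$$\int_K\int_{B_n}\big(Z_1[\sigma^x]+|\mathrm A_1\sigma^x|^2\big)\mathrm dz\,\mathrm dx\to0,\qquad\limsup_{\varepsilon\to0}\int_K|D\sigma^x|(B_n)\,\mathrm dx\le C_Kn^d.\tag{14}$$

It is claimed that the $L^1(B_R)$-distance from $\sigma^x$ to $\mathcal L_1$ tends to zero in measure on $K$. Otherwise, along a sequence $\varepsilon_k\to0$, it exceeds some $\eta>0$ on sets of measure at least $\eta$. Let $n_k\to\infty$ sufficiently slowly. By (14) and Chebyshev's inequality, these sets contain points $x_k$ for which
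$$\sup_k\sum_{n\le n_k}2^{-n}|D\sigma^{x_k}|(B_n)<\infty,\qquad\int_{B_{n_k}}\big(Z_1[\sigma^{x_k}]+|\mathrm A_1\sigma^{x_k}|^2\big)\mathrm dz\to0.$$
By compactness in $BV$, a subsequence of $\sigma^{x_k}$ converges in $L^1_{\rm loc}$ to a pattern $\chi$ with $Z_1[\chi]=0$ and $\mathrm A_1\chi=0$. Lemma 4.2 gives $\chi\in\mathcal L_1$, which is a contradiction. By inner regularity, the convergence in measure holds on all of $\Omega_{\rm mix}$.

Finally, set $\tilde\sigma:=1$ where $u_2=0$ and $\tilde\sigma:=-1$ elsewhere. On $\Omega_{\rm mix}$,
$$\Pi(u)=\big|u-(q_1\tilde\sigma^+,q_2\tilde\sigma^-)\big|^2=|s_1u_1-s_2u_2-\rho\tilde\sigma|^2.$$
Thus, (3) and (7) imply $u-(q_1\sigma^+,q_2\sigma^-)\to0$ in $L^2(\Omega_{\rm mix})$. The pairs $(x,z)\in\Omega_{\rm mix}\times B_R$ with $x+wz\notin\Omega_{\rm mix}$ form a set of vanishing measure. They contribute $o(1)$ to (13), because $|u|\to\rho$ in $L^2(\Omega)$ and $\rho$ is bounded. Uniform continuity of $q$ now yields (13). □

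The layer width depends on neither the target nor the domain. In Example 2.5, the theorem gives
$$j_\varepsilon-j_0=\frac{|\Omega|}{24(1+2\alpha)^2}\,(120\sqrt{\alpha\varepsilon})^{4/5}+o(\varepsilon^{2/5}).$$

**Remark 6.2.** *The construction in Section 5.2 uses only the solution of the convex relaxation. For balanced problems, it therefore produces controls which attain the global minimum of (SC$_\varepsilon$) up to $o(\varepsilon^{2/5})$. If $q_1,q_2\ge0$ on $\Omega$, as in Example 2.5, these controls are nonnegative. In that case, Theorem 6.1 also holds for the complementarity constraint $0\le u_1\perp u_2\ge0$.*

**Remark 6.3.** *For unbalanced problems, the exact constant is not determined here. If $|m|\le\frac15$ on $\Omega_{\rm mix}$, the two bounds in Theorem 6.1 differ by less than $2.3\%$. Statement (13) is local, so the direction of the layers may depend on $x$ and $\varepsilon$. Optimality of lamellae is not claimed for unequal volume fractions or for $d\ge4$.*

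## References

G. Alberti and S. Müller. A new approach to variational problems with multiple scales. *Communications on Pure and Applied Mathematics*, 54:761–825, 2001.

G. Alberti, R. Choksi, and F. Otto. Uniform energy distribution for an isoperimetric problem with long-range interactions. *Journal of the American Mathematical Society*, 22:569–605, 2009.

L. Ambrosio, N. Fusco, and D. Pallara. *Functions of Bounded Variation and Free Discontinuity Problems*. Oxford University Press, Oxford, 2000.

E. Carneiro, F. Littmann, and J. D. Vaaler. Gaussian subordination for the Beurling–Selberg extremal problem. *Transactions of the American Mathematical Society*, 365:3493–3534, 2013.

C. Clason, A. Rund, K. Kunisch, and R. C. Barnard. A convex penalty for switching control of partial differential equations. *Systems & Control Letters*, 89:66–73, 2016.

C. Clason, A. Rund, and K. Kunisch. Nonconvex penalization of switching control of partial differential equations. *Systems & Control Letters*, 106:1–8, 2017.

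C. Clason, Y. Deng, P. Mehlitz, and U. Prüfert. Optimal control problems with control complementarity constraints: existence results, optimality conditions, and a penalty method. *Optimization Methods and Software*, 35:142–170, 2020. arXiv:1809.09920.

H. Cohn and A. Kumar. Universally optimal distribution of points on spheres. *Journal of the American Mathematical Society*, 20:99–148, 2007.

S. Daneri and E. Runa. Exact periodic stripes for minimizers of a local/nonlocal interaction functional in general dimension. *Archive for Rational Mechanics and Analysis*, 231:519–589, 2019.

S. Daneri and E. Runa. A rigorous approach to pattern formation for isotropic isoperimetric problems with competing nonlocal interactions. Preprint, 2024.

Y. Deng, P. Mehlitz, and U. Prüfert. Optimal control in first-order Sobolev spaces with inequality constraints. Preprint SPP1962-053, 2018. Journal version: *Computational Optimization and Applications*, 2019. doi: 10.1007/s10589-018-0053-8.

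B. Galerne. Computation of the perimeter of measurable sets via their covariogram. Applications to random sets. *Image Analysis & Stereology*, 30:39–51, 2011.

A. Giuliani and R. Seiringer. Periodic striped ground states in Ising models with competing interactions. *Communications in Mathematical Physics*, 347:983–1007, 2016.

P. Grisvard. *Elliptic Problems in Nonsmooth Domains*. Pitman, Boston, 1985.

H. Knüpfer and W. Shi. Second order expansion for the nonlocal perimeter functional. *Communications in Mathematical Physics*, 398:1371–1402, 2023.

L. Modica. The gradient theory of phase transitions and the minimal interface criterion. *Archive for Rational Mechanics and Analysis*, 98:123–142, 1987.

M. Morini and P. Sternberg. Cascade of minimizers for a nonlocal isoperimetric problem in thin domains. *SIAM Journal on Mathematical Analysis*, 46:2033–2051, 2014.

S. Müller. Singular perturbations as a selection criterion for periodic minimizing sequences. *Calculus of Variations and Partial Differential Equations*, 1:169–204, 1993.

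T. Ohta and K. Kawasaki. Equilibrium morphology of block copolymer melts. *Macromolecules*, 19:2621–2632, 1986.

R. L. Schilling, R. Song, and Z. Vondraček. *Bernstein Functions: Theory and Applications*. De Gruyter, Berlin, second edition, 2012.
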